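# How Many Moment Conditions Does Causal Discovery with Unobserved Confounding Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two observed variables in a linear non-Gaussian structural equation model with $\ell\ge1$ latent confounders. Schkoda, Robeva and Drton recover the causal direction and the compatible effects from about $\ell^2/2$ moments, of order up to about $\ell+\sqrt{2\ell}$. We ask what can be gained by averaging other functions of the data. First, we determine the exact number of fixed test functions that are needed. Polynomials attain this minimum, and the existing rank condition attains it precisely when $\ell+2$ is a triangular number. Second, we allow general smooth estimating equations. One confounder already forces the influence function of every locally consistent estimator of this kind to be an exponential polynomial. Its growth can be lowered to $|x|^{\ell+1-D}$ with $O(\ell^32^D)$ equations, and $2^{\Omega(D/\log D)}$ equations are necessary. In particular, estimators with bounded influence exist, but they need superpolynomially many nuisance parameters.

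## 1. Introduction

In linear models with non-Gaussian noise, cause and effect can be told apart even when they share unobserved parents (Salehkaleybar et al., 2020). This fact concerns the entire distribution, whereas many algorithms work with finitely many sample averages. This paper asks how many averages are needed and which functions can be averaged.

Let $X=(X_1,X_2)$ be observed and let $L_1,\dots,L_\ell$ be latent. The model with direction $1\to2$ is
$$X_1=\sum_{j=1}^\ell L_j+\epsilon_1,\qquad X_2=\lambda X_1+\sum_{j=1}^\ell\gamma_jL_j+\epsilon_2, \tag{1}$$
where the sources $\epsilon_1,\epsilon_2,L_1,\dots,L_\ell$ are independent and non-Gaussian, with arbitrary means. Exchanging $X_1$ and $X_2$ gives the direction $2\to1$. The total effects $b_0=\lambda$ and $b_j=\lambda+\gamma_j$ are identifiable only as an unordered list. We take $\ell\ge1$ to be known, which strengthens our lower bounds.

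### 1.1 Related Work

Hoyer et al. (2008) and Salehkaleybar et al. (2020) treat (1) by overcomplete independent component analysis (ICA). Tramontano et al. (2024) discuss the lack of consistency guarantees for common overcomplete ICA algorithms. Without confounding, in contrast, there is a large supply of valid estimating functions (Amari and Cardoso, 1997).

The work closest to ours is that of Schkoda et al. (2024), whose algorithm for general graphs rests on the bivariate model (1). As in Schkoda and Drton (2023), they stack cumulants of several orders into a matrix. Their matrix $A^{(\ell)}_{1\to2}$ uses the orders $\ell+2,\dots,\ell+1+r$, where $r$ is the least integer with $\binom{r+1}2\ge\ell+2$. Its rank gives the direction, and its kernel gives the effects. Tramontano et al. (2025) apply these equations to proxies and instruments, and Cai and Hara (2026) remove a restriction from the recursion. Chen et al. (2025) obtain the direction from the single order $2\ell+3$. All of these methods average polynomials, and they do not show that other functions cannot do better.

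The size of a sufficient summary is studied in compressive learning; Sheehan and Davies (2023) compress the fourth cumulant in complete ICA. Counting nuisance parameters is the subject of elicitation complexity (Frongillo and Kash, 2021). We know of no published lower bound of either kind for (1).

### 1.2 Contribution

Theorem 2 gives the exact number of expectations needed to identify the direction, and the exact number needed to identify the effects. The minimum is over all measurable test functions of at most exponential growth and all measurable decision rules. It thus covers moments, values of the characteristic function, histograms and finite kernel features.

We then let the test functions depend on the parameters being estimated. Theorem 7 restricts the form of the influence function of any such method. Theorem 10 turns this into a trade-off between the growth of the influence function and the number of parameters. Its two bounds agree up to a logarithm in the exponent and a polynomial factor in $\ell$.

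### 1.3 Notation

We write $e_1,e_2$ for the standard basis of $\mathbb R^2$, $\mathrm i$ for the imaginary unit, and $a_+=\max(a,0)$. A *form* is a homogeneous polynomial in two variables. A smooth map is a *submersion* at a point if its Jacobian there has full row rank. A function of $(s,t)$ has *rank* at most $R$ if it is a sum of $R$ products $\alpha(s)\beta(t)$.

## 2. Preliminaries

This section fixes a parametrization, defines genericity, and recalls some facts on exponential polynomials.

### 2.1 Sources and Cumulants

Both directions can be written as
$$X=\sum_{j=0}^{\ell+1}\eta_jv_j,\qquad v_j=(1,b_j)\quad(j\le\ell), \tag{2}$$
with independent $\eta_j$. Here $v_{\ell+1}=e_2$ for $1\to2$, and $v_{\ell+1}=e_1$ for $2\to1$. In the second case we have rescaled the sources, assuming nonzero total effects.

Let $\omega_j^{(k)}$ be the $k$th cumulant of $\eta_j$. Let $c^{(k)}_s$ be the joint cumulant of $k-s$ copies of $X_1$ and $s$ copies of $X_2$. For $s<k$,
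$$c^{(k)}_s=\sum_j\omega_j^{(k)}b_j^s. \tag{3}$$
For $1\to2$ the sum runs over $j\le\ell$. For $2\to1$ it also includes $j=\ell+1$, with $b_{\ell+1}=0$.

The expectation of a general function is not determined by finitely many cumulants, so we define genericity through mixtures. Let each $\eta_j$ be the sum of a centered Gaussian and an independent variable with $M$ atoms. The effects, positive variances, atoms and positive weights range over a connected open set $\Theta_M$ in a Euclidean space.

**Lemma 1.** *Let $M>d\ge2$. For fixed distinct atoms, the map from the weights of an $M$-point distribution to its first $d$ cumulants is a submersion. For each $\sigma>0$, such distributions attain all cumulant vectors near $(0,\sigma,0,\dots,0)$.*

**Proof.** The moments are linear in the weights, with a Vandermonde matrix. Moments and cumulants determine each other polynomially. Finally, Gauss quadrature with $M$ nodes has positive weights and reproduces the first $d$ moments of a Gaussian with variance $\sigma$. ∎

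Hence a nonzero polynomial in $b$ and the source cumulants of order below $M$ vanishes only on a null subset of $\Theta_M$. Statements that are generic in the sense of Schkoda et al. (2024) therefore hold almost everywhere on $\Theta_M$ for large $M$.

### 2.2 Exponential Polynomials

An *exponential polynomial* is a finite sum $\sum_{\xi\in S}p_\xi(x)e^{\mathrm i\xi\cdot x}$ with nonzero complex polynomials $p_\xi$ and real *frequencies* $\xi$. This representation is unique. A continuous function of polynomial growth is an exponential polynomial if and only if its distributional Fourier transform has finite support, and that support is then $S$.

In one variable, a nonzero exponential polynomial with $\max\deg p_\xi=k$ is not $o(t^k)$ as $t\to+\infty$, because a nonzero trigonometric polynomial has positive mean square. By restriction to a generic ray, an exponential polynomial on $\mathbb R^2$ that is $O(|x|^K)$ at infinity has $\deg p_\xi\le K$ for all $\xi$.

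## 3. Fixed Test Functions

A *test function* is a Borel function $f:\mathbb R^2\to\mathbb R$ with $|f(x)|\le Ce^{C|x|}$ for some $C$. Test functions $f_1,\dots,f_N$ define the *summary* $(\mathbb Ef_1(X),\dots,\mathbb Ef_N(X))$.

They *identify the direction* if, for all large $M$, some Borel rule applied to the summary returns the true direction almost everywhere on $\Theta_M$, under both directions. They *identify the effects* if, in the same sense, a rule returns the unordered list $b_0,\dots,b_\ell$ under $1\to2$.

### 3.1 The Minimal Number

**Example 1.** For $\ell=1$, the determinant of
$$A^{(1)}_{1\to2}=\begin{pmatrix}c^{(3)}_0&c^{(3)}_1&c^{(3)}_2\\ c^{(4)}_0&c^{(4)}_1&c^{(4)}_2\\ c^{(4)}_1&c^{(4)}_2&c^{(4)}_3\end{pmatrix}$$
decides the direction. It depends on 13 moments, namely all those of order at most four except $\mathbb EX_2^4$. The next theorem shows that no 12 test functions can replace them.

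For $n\in\{\ell+1,\ell+2\}$, let $r$ be the least integer with $\binom{r+1}2\ge n$. Let $q$ be the least positive integer with $\sum_{i=1}^r\min(i,q)\ge n$. Define
$$N_\ell(n)=\binom{\ell+2}2+r(\ell+1)+\ell+n+q.$$

**Theorem 2.** *Let $\ell\ge1$.*

*a) The least number of test functions that identify the direction is $N_\ell(\ell+2)$.*

*b) The least number that identify the effects is $N_\ell(\ell+1)$. With fewer test functions and $M$ large, every Borel rule that returns a finite list misses $b_0$ almost everywhere on $\Theta_M$.*

Both numbers equal $\ell^2/2+\sqrt2\,\ell^{3/2}+O(\ell)$. The first values are as follows.

| $\ell$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Minimum for the effects | 11 | 19 | 31 | 41 | 53 |
| Minimum for the direction | 13 | 23 | 32 | 43 | 59 |
| Moments entering $A^{(\ell)}_{1\to2}$ | 13 | 26 | 34 | 43 | 64 |

With $n=\ell+2$, the last row is $\binom{\ell+r+3}2-2$. It exceeds the minimum for the direction by $\binom{r+1}2-n+r-q$. This difference is $O(\sqrt\ell)$, and it vanishes exactly when $\ell+2$ is triangular.

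**Proof of sufficiency.** We trim the matrix of Schkoda et al. (2024). Put $w_i=\min(i,q)$ for $i<r$ and $w_r=n-\sum_{i<r}w_i$, so that $1\le w_r\le q\le r$. Let $A$ be the $n\times(\ell+2)$ matrix with rows
$$\big(c_s^{(\ell+1+i)},\dots,c^{(\ell+1+i)}_{s+\ell+1}\big),\qquad 1\le i\le r,\quad 0\le s<w_i.$$
Its entries are determined by the expectations of the following monomials $x_1^ax_2^c$:

- those of degree $1,\dots,\ell+r$ with $c\le\ell+q$;
- those of degree $\ell+r+1$ with $c\le\ell+w_r$.

Of these, $\ell+q$ are powers of $x_2$, and $\binom{\ell+2}2+\sum_i(\ell+1+w_i)$ are divisible by $x_1$. The total is $N_\ell(n)$.

By (3), $A=QV$, where $Q_{(i,s),j}=\omega_j^{(\ell+1+i)}b_j^s$ and $V$ has rows $(1,b_j,\dots,b_j^{\ell+1})$. Whenever $Q$ is square, it is generically invertible. To see this, split its columns into groups of sizes $w_1,\dots,w_r$, and let $\omega_j^{(\ell+1+i)}$ be the indicator of the $i$th group. Then $Q$ is block diagonal with Vandermonde blocks.

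For $n=\ell+2$, it follows that $\det A=0$ under $1\to2$, while generically $\det A\ne0$ under $2\to1$. For $n=\ell+1$ and direction $1\to2$, the kernel of $A$ is generically spanned by the coefficient vector of $\prod_{j\le\ell}(z-b_j)$. ∎

### 3.2 Reduction to Polynomials

For necessity, we smooth the test functions and magnify them around a generic point. In the limit they become a space of polynomials of the same dimension, whose structure allows us to count constraints. The next three lemmas and the necessity part of Theorem 2 are proved in the appendix.

Let $\mathcal V$ be a finite-dimensional space of real analytic functions on $\mathbb R^2$ that contains the constants. Given a point $a$, consider the functions in $\mathcal V$ whose Taylor terms at $a$ of degree below $k$ vanish. Let $W_k$ be the space of their Taylor terms of degree $k$. Then $W=\bigoplus_kW_k$ has the same dimension as $\mathcal V$. The first lemma is a classical property of fundamental forms (Griffiths and Harris, 1979).

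**Lemma 3.** *For $a$ in a dense open set, $W$ is closed under differentiation.*

Now let $W=W_0\oplus\dots\oplus W_d$ be any sum of spaces of forms that is closed under differentiation, with $W_0=\mathbb R$ and $d\ge2$. Fix a causal direction and put
$$u_k=\dim\{F\in W_k:F(v_{\ell+1})=0\},\qquad \operatorname{ex}(W)=\sum_k(u_k-\ell-1)_+ .$$
The *excess* $\operatorname{ex}(W)$ counts the equations for $b$ that remain once the source cumulants are eliminated.

**Lemma 4.** *If $\operatorname{ex}(W)\ge n$, where $n\in\{\ell+1,\ell+2\}$, then $\dim W-1\ge N_\ell(n)$.*

Let $\mu_W$ map $b$ and the source cumulants up to order $d$ to the expectations of a basis of $W_1\oplus\dots\oplus W_d$. The last lemma is a tangent space computation of the kind used for secant varieties of scrolls (Catalano-Johnson, 1996).

**Lemma 5.** *If $\operatorname{ex}(W)\le\ell+1$, then $\mu_W$ is a submersion for generic values of $b$ and $(\omega_j^{(k)})_{j\le\ell,\,k\ge3}$, whatever the other cumulants are. If $\operatorname{ex}(W)\le\ell$, this remains true with $b_0$ held fixed.*

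## 4. Estimating Equations

Many estimators average functions that depend on estimated quantities, for instance through whitening. To cover them, we consider systems
$$\mathbb E\,\psi(X,\theta)=0$$
of $N$ equations in $N$ parameters, and we call $N$ the *size*. We assume that $\psi$ is twice continuously differentiable. We also assume that $\psi$ and these derivatives grow at most polynomially in $x$, locally uniformly in $\theta$. The coordinate $\theta_1$ is the target, and the others are nuisance parameters.

Call a distribution $P$ with direction $1\to2$ *regular* if its effects are distinct and its sources are non-Gaussian, have all moments, and have characteristic functions without real zeros. Gamma and Laplace sources are examples.

Suppose that $\theta^*$ solves the system at a regular $P$, and that $H=\mathbb E\,\partial_\theta\psi(X,\theta^*)$ is invertible. The implicit function theorem then defines a local solution for perturbations of $P$. Writing $\nu$ for the first row of $-H^{-1}$, the influence function of $\theta_1$ is
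$$\operatorname{IF}(x)=\nu\,\psi(x,\theta^*).$$
The system has *order* $K$ if $|\operatorname{IF}(x)|\le C(1+|x|)^K$ for some $C$. A smooth function of the moments up to order $K$ has order $K$. Order zero means bounded influence in the sense of Hampel (1974).

We call the system *valid at $P$* if two conditions hold:

1. $\operatorname{IF}$ is not identically zero.
2. $\theta_1$ does not change when any two sources are independently shifted, by any given amounts, with sufficiently small probabilities.

Every system that returns the effect $b_0$ at all model distributions near $P$ is valid. Indeed, the shifts leave $b_0$ unchanged, and $\operatorname{IF}\equiv0$ would give $\partial\theta_1/\partial b_0=0$. Likewise, a test statistic for the direction is valid if it vanishes on the model $1\to2$ and has positive asymptotic variance.

### 4.1 The Form of the Influence Function

**Example 2.** Without confounders, take
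$$\psi(x,\theta)=\big(x_2-\theta_1x_1-\theta_2,\ \ u(x_1)(x_2-\theta_1x_1-\theta_2)\big).$$
This system is valid for any sufficiently smooth $u$ with $\operatorname{cov}(u(X_1),X_1)\neq0$. Its influence function thus contains an essentially arbitrary function.

One confounder removes this freedom. The reason is the following second-order condition.

**Lemma 6.** *For a valid system of size $N$, let $g(x)=\mathbb E\operatorname{IF}(X+x)$. Then $g$ vanishes on each line $\mathbb Rv_j$. For $i\ne j$, the function $(s,t)\mapsto g(sv_i+tv_j)$ has rank at most $2N$.*

**Proof.** Put $\Psi(x,\theta)=\mathbb E\psi(X+x,\theta)$, so that $g=\nu\Psi(\cdot,\theta^*)$. Shift source $i$ by $s$ with odds $\alpha$, and source $j$ by $t$ with odds $\beta$. The system becomes
$$\Psi(0,\theta)+\alpha\Psi(sv_i,\theta)+\beta\Psi(tv_j,\theta)+\alpha\beta\Psi(sv_i+tv_j,\theta)=0.$$
Its solution $\theta(\alpha,\beta)$ is twice continuously differentiable near zero. The first coordinate is constant for small $\alpha,\beta\ge0$, so its first and second derivatives vanish at zero.

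From now on we evaluate at $\theta^*$ and omit this argument. The first derivatives of $\theta$ are $y(s)=-H^{-1}\Psi(sv_i)$ and $z(t)=-H^{-1}\Psi(tv_j)$. The first coordinate of $y(s)$ is $g(sv_i)$, which is therefore zero. The mixed derivative gives
$$-g(sv_i+tv_j)=\nu\Psi_{\theta\theta}(0)[y(s),z(t)]+\nu\Psi_\theta(sv_i)z(t)+\nu\Psi_\theta(tv_j)y(s).$$
The first two terms are linear in $z(t)\in\mathbb R^N$, with coefficients that depend only on $s$. The third is linear in $y(s)\in\mathbb R^N$, with coefficients that depend only on $t$. ∎

For $\ell\ge1$ there are at least three sources, so $g$ has finite rank in three coordinate systems. This resembles the Levi-Civita functional equation (Székelyhidi, 1991), and the appendix shows that it has a similar consequence.

Given $S\subset\mathbb R^2$, say that $\xi\in S$ has a *$j$-partner* if $(\xi-\xi')\cdot v_j=0$ for some $\xi'\in S\setminus\{\xi\}$.

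**Theorem 7.** *Let $\ell\ge1$, and let a system of size $N$ and order $K$ be valid at a regular $P$.*

*a) The influence function is an exponential polynomial, and its set $S$ of frequencies satisfies $1\le|S|\le(2N)^4$.*

*b) Every $\xi\in S$ has a $j$-partner for all but at most $K$ of the indices $j=0,\dots,\ell+1$.*

**Example 3.** Suppose the components of $\psi(\cdot,\theta^*)$ are combinations of quadratic polynomials and functions $p(x)\tanh(a\cdot x+c)$ with $p$ affine. Such equations arise from whitening and then optimizing a $\log\cosh$ contrast with a reconstruction penalty, a common approach to overcomplete ICA.

No such system is valid when $\ell\ge1$. Along all rays in some open cone, $\operatorname{IF}$ differs from one fixed quadratic polynomial by $o(1)$. If the system were valid, then part a) and Section 2.2 would make $\operatorname{IF}$ equal to that polynomial. Hence $S=\{0\}$ and the order is two, which contradicts part b).

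**Corollary 8.** *Fix test functions $f_1,\dots,f_N$ that satisfy the smoothness and growth conditions of this section. There is a finite set $B\subset\mathbb R$ with the following property. If a smooth function of their expectations is valid at a regular $P$ with $b_0,\dots,b_\ell\notin B$, then its order is at least $\ell+1$.*

**Proof.** Such a statistic solves a system that has the expectations as nuisance parameters. Its influence function lies in the span of $1,f_1,\dots,f_N$. The exponential polynomials in this span have all their frequencies in one finite set. Let $B$ consist of the numbers $z$ for which $(1,z)$ is orthogonal to a nonzero difference of two such frequencies. Then no frequency has a $j$-partner for $j\le\ell$, and Theorem 7b) applies. ∎

### 4.2 Trading Order for Size

To lower the order further, the frequencies must depend on the effects and must have partners in many directions. Point sets of this kind are studied in discrete tomography. The next lemma adapts a theorem of Matoušek et al. (2008) to sets in which different points may have partners in different directions. The reduction to a graph problem is their idea. We give a complete proof in the appendix.

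**Lemma 9.** *Let $b_0,\dots,b_\ell$ be algebraically independent over $\mathbb Q$. Let $S\subset\mathbb R^2$ be finite and nonempty, and suppose each point has a $j$-partner for at least $D\ge1$ indices $j\le\ell$. Then*
$$D\le24\log_2|S|\,\big(1+\ln\log_2|S|\big).$$

Almost every $b$ has algebraically independent coordinates.

**Theorem 10.** *Let $\ell\ge1$, let $P$ be regular, let $0\le K\le\ell+1$ be an integer, and put $D=\ell+1-K$.*

*a) If the effects are algebraically independent, then every system of size $N$ and order $K$ that is valid at $P$ satisfies*
$$D\le96\log_2(2N)\,\big(1+\ln(4\log_2(2N))\big).$$
*Thus $N\ge2^{\Omega(D/\log D)}$ as $D\to\infty$.*

*b) There is a system of order $K$ and size at most*
$$(\ell+1)\big(1+(K+1)(K+2)2^{D+1}\big)$$
*that returns $b_0,\dots,b_\ell$ at all model distributions near $P$. For $K=\ell+1$ it uses fixed test functions, so Corollary 8 is sharp.*

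The construction in b) combines two known devices. These are the finite differences from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973), and derivatives of the log characteristic function away from the origin (Taleb, 2001; Comon and Rajih, 2006).

**Proof.** Part a) is trivial for $D=0$. Otherwise it follows from Theorem 7 and Lemma 9.

For b), let $\phi$ be the characteristic function of $X$. By regularity, $\log\phi(t)=\sum_j\kappa_j(t\cdot v_j)$ with smooth functions $\kappa_j$. For trial effects $c=(c_0,\dots,c_\ell)$, put $z_j=(-c_j,1)$ for $j\le\ell$, and $z_{\ell+1}=e_1$.

For $j<K$, let $\Delta_j$ be the derivative along $z_j$. For $K\le j\le\ell+1$, let $\Delta_j$ be the difference quotient along $z_j$ with step $h$. Define
$$G_h(c,t)=\Delta_0\cdots\Delta_{\ell+1}\log\phi(t).$$
At $c=b$, the operator $\Delta_j$ annihilates the $j$th summand of $\log\phi$. Hence $G_h(b,t)=0$, regardless of the source distributions.

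The function $G_h$ extends smoothly to $h=0$, where
$$\frac{\partial G_0}{\partial c_j}(b,t)=-\kappa_j^{(\ell+2)}(t\cdot v_j)\prod_{i\le\ell,\ i\ne j}(b_j-b_i).$$
These $\ell+1$ functions of $t$ are linearly independent. Otherwise, take a relation in which the $j$th function appears, and differentiate it along all $(-b_i,1)$ with $i\le\ell$, $i\neq j$. This shows that $\kappa_j$ is a polynomial. By Marcinkiewicz (1939), a distribution whose log characteristic function is a polynomial is Gaussian, possibly degenerate, and this is excluded.

We can therefore choose points $t_0,\dots,t_\ell$, and at each point the real or imaginary part of $G_0$, so that the Jacobian of these $\ell+1$ quantities in $c$ is invertible at $b$. It remains invertible for a small $h\neq0$, which we now fix.

Each of these quantities is a smooth function of the values
$$\partial^\alpha\phi(\tau)=\mathbb E\big[(\mathrm iX)^\alpha e^{\mathrm i\tau\cdot X}\big],\qquad|\alpha|\le K,\quad \tau=t_m+h\sum_{j\in I}z_j,\quad I\subseteq\{K,\dots,\ell+1\},$$
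where we use local branches of the logarithm. Introduce the real and imaginary parts of these values as nuisance parameters, each with its defining equation. Then add the $\ell+1$ equations that set the chosen quantities to zero.

The resulting system has the stated size, and $\psi$ grows at most like $|x|^K$. The nuisance block of its Jacobian is minus the identity, and the Schur complement is the invertible matrix just constructed. Since $G_h(b,t)=0$ throughout the model, the local solution has $c=b$. For $K=\ell+1$, the points $\tau$ do not depend on $c$. ∎

## 5. Discussion

The bivariate step of Schkoda et al. (2024) is close to optimal in two senses. No fixed test functions save more than $O(\sqrt\ell)$ of its roughly $\ell^2/2$ expectations. Its order can be reduced from about $\ell+\sqrt{2\ell}$ to $\ell+1$, but no valid system of polynomial size gets below $\ell-O(\log\ell\log\log\ell)$. Bounded influence requires $2^{\Omega(\ell/\log\ell)}$ parameters.

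The results have several limits:

- For the direction, Theorem 2 shows failure on a set of positive measure, and the distributions we construct are close to Gaussian. For the effects, failure occurs almost everywhere.
- The exact counts assume unknown means and test functions chosen in advance.
- Section 4 assumes a fixed number of equations with an invertible Jacobian. It does not apply to sieve methods, whose size grows with the sample.
- The estimator in Theorem 10b) is local, and its tuning depends on $P$.

Further observed variables, such as instruments, can make the problem easier. It would be interesting to characterize the graphs in which an effect can be estimated with bounded influence from polynomially many equations.

## Appendix A

We prove Lemmas 3 to 5, the necessity part of Theorem 2, Theorem 7 and Lemma 9.

**Proof of Lemma 3.** Let $\mathcal V^k(a)$ be the subspace of functions whose derivatives of order below $k$ vanish at $a$. By analyticity, $\mathcal V^{d+1}(0)=0$ for some $d$. The dimensions of $\mathcal V^k(a)$, $k\le d+1$, are simultaneously minimal on a dense open set. Take $a$ in this set, so that $W_k=0$ for $k>d$.

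Let $g\in\mathcal V^k(a)$, $1\le k\le d$, have Taylor term $F$ in degree $k$. Since the dimension is locally constant, $g$ extends to a smooth family $g_{a'}\in\mathcal V^k(a')$. For $|\alpha|<k$, differentiate the identity $(\partial^\alpha g_{a'})(a')=0$ with respect to $a'_i$. This gives
$$\partial^\alpha(\dot g+\partial_ig)(a)=0,$$
where $\dot g\in\mathcal V$ is the derivative of the family. Thus the Taylor polynomial of $-\dot g$ of degree $k-1$ is $\partial_iF$. Hence $\partial_iF\in W_{k-1}$. ∎

**Proof of Lemma 4.** By symmetry, assume $v_{\ell+1}=e_2$. Put $h_k=\dim W_k$.

Let $I_k$ be the space of homogeneous constant-coefficient differential operators of order $k$ that annihilate $W_k$. It has dimension $k+1-h_k$, and $\partial_1I_k+\partial_2I_k\subseteq I_{k+1}$. If $I_k\ne0$, multiplying an element of maximal degree in $\partial_2$ by $\partial_2$ gives an element outside $\partial_1I_k$. In that case $\dim I_{k+1}>\dim I_k$, that is, $h_{k+1}\le h_k$. Therefore
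$$h_k\ge\min(k+1,h_{k+1}). \tag{4}$$

Since $W$ is closed under $\partial_2$, the degrees in which some form in $W$ is nonzero at $e_2$ are $0,\dots,m-1$ for some $m$. So $\dim W=m+\sum_ku_k$. If $x_1^ax_2^c$ occurs in a form $F\in W$, then $\partial_1^aF\in W_c$ is nonzero at $e_2$, and so $c<m$. It follows that $u_k\le\min(k,m)$.

Let $k^*=\ell+1+r'$ be the largest $k$ with $u_k>\ell+1$, and put $q'=m-\ell-1$. Then $r',q'\ge1$ and
$$n\le\operatorname{ex}(W)\le\sum_{i=1}^{r'}\min(i,q'). \tag{5}$$
By (4), $h_k\ge\min(k+1,\ell+2)$ for $k\le k^*$, so $u_k\ge\min(k,\ell+1)$ for these $k$. Summing, and adding the excess, gives
$$\dim W-1\ge\binom{\ell+2}2+r'(\ell+1)+n+\ell+q'.$$
By (5), $r'\ge r$. If $r'=r$, then (5) also gives $q'\ge q$. If $r'>r$, the bound follows from $q\le r\le\ell+2$. ∎

**Proof of Lemma 5.** Consider the power series $\chi(t_1,t_2)$ with $F(\partial)\chi(0)=0$ for all $F\in W$. Because $W$ is closed under differentiation, they form an ideal $I$, which contains all monomials of degree above $d$.

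The value of $\mu_W$ is the class of the formal moment generating function modulo $I$. On this quotient, logarithm and exponential are mutually inverse polynomial maps. We may thus replace $\mu_W$ by the class of the cumulant generating function. Its coordinate at $F\in W_k$ is $\sum_j\omega_j^{(k)}F(v_j)$.

A linear relation among the rows of the Jacobian is then a tuple of forms $F_k\in W_k$, $1\le k\le d$, such that
$$F_k(v_j)=0\quad(\text{all }k,\ j\le\ell+1),\qquad\sum_k\omega_j^{(k)}\partial_2F_k(v_j)=0\quad(j\le\ell). \tag{6}$$
Take the $b_j$ distinct and nonzero. The first condition forces $F_k=0$ for $k\le\ell+1$, and in particular for $k\le2$. So whether (6) has a nonzero solution depends only on $b$ and $(\omega_j^{(k)})_{j\le\ell,\,k\ge3}$. Full row rank is the nonvanishing of a minor, so it suffices to find one choice with only the zero solution.

Choose disjoint sets $J_k\subseteq\{0,\dots,\ell\}$ with $|J_k|=(u_k-\ell-1)_+$. This is possible because $\operatorname{ex}(W)\le\ell+1$. Let $\omega_j^{(k)}$ be the indicator of $j\in J_k$. By (6), the polynomial $F_k(1,z)$ lies in a space of dimension $u_k$, vanishes at $b_0,\dots,b_\ell$, and has a double zero at $b_j$ for $j\in J_k$. These are at least $u_k$ conditions.

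In a nonzero space $U$ of univariate polynomials, imposing a zero at a generic point lowers the dimension by one. Imposing a double zero lowers it by $\min(2,\dim U)$, because two independent polynomials have nonzero Wronskian. Choosing $b_0,\dots,b_\ell$ successively therefore forces every $F_k$ to vanish.

If $\operatorname{ex}(W)\le\ell$, choose all $J_k$ inside $\{1,\dots,\ell\}$. The derivative with respect to $b_0$ is then not used. ∎

**Proof of necessity in Theorem 2.** Since $X$ has a density, we may discard redundant test functions. So assume that $1,f_1,\dots,f_N$ are linearly independent modulo equality almost everywhere.

*Step 1: a Gaussian component common to both directions.* Take distinct positive $b_j$. Then
$$e_2e_2^T=\frac{e_1e_1^T}{b_0b_1}+\frac{v_0v_0^T}{b_0(b_0-b_1)}+\frac{v_1v_1^T}{b_1(b_1-b_0)}.$$
Fix a small $\tau>0$ and put $\Sigma=\sum_{j\le\ell}v_jv_j^T+\tau e_2e_2^T$. By the identity, each of the two directions admits a representation
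$$\Sigma=\sum_{j=0}^{\ell+1}\sigma_jv_jv_j^T,\qquad\sigma_j>0. \tag{7}$$
The matrices $v_jv_j^T$ with $j=0,1,\ell+1$ form a basis of the symmetric matrices. Hence (7) persists for all $b$ in an open set $\mathcal U$, with the same $\Sigma$ and with smooth positive functions $\sigma_j(b)$ that depend on the direction.

*Step 2: smoothing.* Let $G\sim N(0,\Sigma)$. Let $\mathcal V$ be spanned by the constants and the analytic functions $x\mapsto\mathbb Ef_i(x+G)$. Gaussian convolution is injective, by uniqueness of the Laplace transform, so $\dim\mathcal V=N+1$.

Take $a$ and $W=W_0\oplus\dots\oplus W_d$ from Lemma 3, with $d\ge2$. Choose a basis $1,g_1,\dots,g_N$ of $\mathcal V$ whose lowest Taylor terms $1,F_1,\dots,F_N$ at $a$ form a basis of $W$. The functions
$$g_i^\varepsilon(z)=\varepsilon^{-\deg F_i}g_i(a+\varepsilon z)$$
extend smoothly to $\varepsilon=0$, where they equal $F_i(z)$.

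*Step 3: a common value in the limit.* Let $M>d$ and suppose $N<N_\ell(\ell+2)$. By Lemma 4, $\operatorname{ex}(W)\le\ell+1$ for both directions. Choose $b\in\mathcal U$ and small $(\omega_j^{(k)})_{j\le\ell,\,k\ge3}$ that are generic, in the sense of Lemma 5, for both directions.

In each direction, give the sources mean zero and the variances $\sigma_j(b)$ from (7). Set $\omega^{(k)}_{\ell+1}=0$ for $3\le k\le d$. Lemma 1 realizes these cumulants by sources with $M$ distinct atoms.

We obtain one finitely supported vector $Z$ of the form (2) for each direction. The two vectors have the same cumulants up to order $d$, and so the same values $\mathbb EF_i(Z)$. By Lemmas 1 and 5, the map from effects, atoms and weights to $(\mathbb EF_i(Z))_i$ is a submersion at both.

*Step 4: return to the test functions.* By the implicit function theorem, the same holds for $(\mathbb Eg_i^\varepsilon(Z))_i$ with a small fixed $\varepsilon>0$. That is, the two maps take a common value at points where both are submersions.

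Put $X=a+G+\varepsilon Z$, with $G$ independent of $Z$. Using (7), and expanding $a$ in the basis $v_0,v_1$, we see that $X$ is given by a parameter in $\Theta_M$. This parameter has the same direction and effects as $Z$, and it depends smoothly on the parameters of $Z$. The summary of $X$ is the image of $(\mathbb Eg_i^\varepsilon(Z))_i$ under an invertible affine map that does not depend on the direction.

Hence the two summary maps on $\Theta_M$ are submersions at points with a common value. Every set of positive measure in a small ball around that value has a preimage of positive measure under both maps. Any rule gives a constant answer on one such set, so it errs on a parameter set of positive measure. This proves a).

*Step 5: the effects.* If $N<N_\ell(\ell+1)$, then $\operatorname{ex}(W)\le\ell$. Steps 3 and 4 for the direction $1\to2$ now work with $b_0$ held fixed. So the map from $\Theta_M$ to the pair (summary, $b_0$) is a submersion at some point.

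This map is analytic and $\Theta_M$ is connected, so it is a submersion almost everywhere. Preimages of null sets are therefore null. For a rule that returns finite lists, the pairs consisting of a summary and a listed value form a null set by Fubini's theorem. This proves b). ∎

**Proof of Theorem 7.** Let $g$ be as in Lemma 6, and put $R=2N$. The function $g$ is continuous and satisfies $|g(x)|\le C'(1+|x|)^K$. Its Fourier transform is $\phi\cdot\widehat{\operatorname{IF}}$, where the characteristic function $\phi$ is smooth and has no zeros. So the transforms of $g$ and $\operatorname{IF}$ have the same nonempty support, and it suffices to prove the claims for $g$.

Use multiples of $v_0$ and $v_1$ as a basis in which $v_{\ell+1}$ has coordinates $(1,1)$. By Lemma 6, each of $g(s,t)$, $g(s+t,t)$ and $g(s,s+t)$ has rank at most $R$.

Write $g(s,t)=\sum_k\alpha_k(s)\beta_k(t)$ with as few terms as possible. Each of the two families is then linearly independent and consists of combinations of restrictions of $g$. In particular, these functions are continuous and of polynomial growth. Let $\mathcal B$ be the complex span of the $\beta_k$. Let $\mathcal D$ be the complex span of the functions $t\mapsto g(s+t,t)$, $s\in\mathbb R$. Both spaces have dimension at most $R$.

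*A finite set of candidate frequencies.* For real $z$, consider the functions $e^{\mathrm izt}\beta_k(t)$ together with a basis of $\mathcal D$. Their Gram determinant in $L^2(e^{-t^2}dt)$ is analytic in $z$. The two diagonal blocks of the Gram matrix do not depend on $z$. By the Riemann–Lebesgue lemma, the other blocks tend to zero as $|z|\to\infty$. So the determinant has a positive limit, and its set $Y$ of real zeros is finite.

*The Fourier support.* Let $z_0\notin Y$. By linear independence, there are smooth compactly supported functions $\chi_m$ that integrate to zero against $\mathcal D$ and for which the matrix
$$T_{mk}(z)=\int e^{\mathrm izt}\beta_k(t)\chi_m(t)\,dt$$
is the identity at $z_0$. For all $s$ and $m$,
$$\sum_k\int\alpha_k(s+t)\beta_k(t)\chi_m(t)\,dt=\int g(s+t,t)\chi_m(t)\,dt=0.$$
Taking Fourier transforms in $s$ gives $\sum_kT_{mk}\hat\alpha_k=0$. Since $T$ is smooth and invertible near $z_0$, every $\hat\alpha_k$ vanishes near $z_0$. Thus $\hat\alpha_k$ is supported in $Y$, and $\alpha_k$ is an exponential polynomial.

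The same argument with $g(s,s+t)$ applies to the $\beta_k$. Hence $g=\sum_{\xi\in S}p_\xi(x)e^{\mathrm i\xi\cdot x}$ is an exponential polynomial.

*The number of frequencies.* Let $z$ be the first coordinate of a frequency. In the expansion of $g(s,t)$, let $c_z(t)\ne0$ be the coefficient of $s^ke^{\mathrm izs}$ for the largest $k$ that occurs. Then $c_z\in\mathcal B$. The corresponding coefficient of $g(s+t,t)$ is $e^{\mathrm izt}c_z(t)$, which therefore lies in $\mathcal D$.

Write $\operatorname{top}(c)$ for the largest frequency of a nonzero univariate exponential polynomial $c$. Functions with distinct values of $\operatorname{top}$ are linearly independent. So $\operatorname{top}$ takes at most $R$ values on each of $\mathcal B$ and $\mathcal D$. Since
$$z=\operatorname{top}(e^{\mathrm izt}c_z)-\operatorname{top}(c_z),$$
there are at most $R^2$ possible values of $z$. The same holds for the second coordinate, so $|S|\le R^4$. This proves a).

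*Partners.* By Section 2.2, $\deg p_\xi\le K$. By Lemma 6,
$$\sum_{\xi\in S}p_\xi(tv_j)e^{\mathrm it\xi\cdot v_j}=0\qquad\text{for all }t.$$
If $\xi$ has no $j$-partner, then $p_\xi$ must vanish on the line $\mathbb Rv_j$. A nonzero polynomial of degree at most $K$ vanishes on at most $K$ lines. This proves b). ∎

**Proof of Lemma 9.** For each $j\le\ell$ and each line orthogonal to $v_j$ that contains $k\ge2$ points of $S$, choose $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of these points. Regard the pairs as edges of color $j$. The resulting graph has at least $D|S|/3$ edges, and each color forms a matching.

Among subsets $T\subseteq S$ of size $w\ge2$, choose one that maximizes
$$\rho=\frac{\text{number of edges inside }T}{w\ln w}.$$
Then $\rho\ge D/(3\ln|S|)$. From now on we work in the graph induced on $T$. By maximality, a subset of size $u$, where $0<u<w$, has at least $\rho\,\beta(u)$ outgoing edges, with
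$$\beta(u)=w\ln w-u\ln u-(w-u)\ln(w-u).$$
In particular, $T$ is connected. Put $\Phi(u)=\sum_{i=u}^{w-1}1/\beta(i)$. We claim that $\rho<4\Phi(1)$.

Reveal the $\ell+1$ colors in uniformly random order, and follow the connected component of a fixed vertex. Suppose its current size is $u<w$. All its outgoing edges have unrevealed colors. So the number $y$ of outgoing edges of the next color has conditional mean at least $\rho\beta(u)/(\ell+1)$. These edges form a matching, so $y\le u$ and the component gains at least $y$ vertices.

Since $\beta$ is concave with $\beta(0)=0$, we have $\beta(i)\le2\beta(u)$ for $u\le i\le\min(2u,w)$. Hence $\Phi$ decreases by at least $y/(2\beta(u))$, whose conditional mean is at least $\rho/(2\ell+2)$. The number $\tau$ of colors revealed until $T$ is connected therefore satisfies
$$\mathbb E\tau\le(2\ell+2)\Phi(1)/\rho.$$
The same bound holds for the corresponding number $\tau'$ in the reversed order.

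If $\rho\ge4\Phi(1)$, then some order has $\tau+\tau'\le\ell+1$. So $T$ has two spanning trees with no color in common. Regard the positions of the vertices as unknowns, with one vertex fixed at the origin. Each tree edge $\{\xi,\xi'\}$ of color $j$ imposes $(\xi-\xi')\cdot v_j=0$. This is a square linear system of size $2(w-1)$, and its determinant is a polynomial in $b$ with integer coefficients.

Set $b_j=0$ on the colors of the first tree and $b_j=1$ on those of the second. The system then forces both $\xi_1$ and $\xi_1+\xi_2$ to be constant, so it has only the zero solution. Thus the determinant is a nonzero polynomial. By algebraic independence, it is nonzero at the true $b$. But a translate of $T$ is a nonzero solution. This contradiction proves the claim.

It remains to bound $\Phi(1)$. We have $\beta(i)=\beta(w-i)\ge i\ln(w/i)$. On each range $w/2^{k+1}<i\le w/2^k$ with $1\le k\le\log_2w$, the reciprocals $1/i$ sum to at most one, and $\ln(w/i)\ge k\ln2$. Therefore
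$$\Phi(1)\le\frac2{\ln2}\,(1+\ln\log_2w).$$
Substituting into $D\le3\rho\ln|S|\le12\,\Phi(1)\ln|S|$ gives the result. ∎
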